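# Convergence and cycling of distance-to-set penalty methods on semialgebraic problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the minimization of a difference of convex and weakly convex functions over the intersection of a compact convex set with closed, possibly nonconvex, sets. All data are semialgebraic. The closed sets are handled by squared distance penalties whose parameter $\rho_k$ increases to infinity. We prove that the iterates of proximal distance, difference-of-convex and bundle methods have finite length, and hence converge, in two regimes. In the first, $\rho_k\ge k^{1-o(1)}$. In the second, $\rho_k=k^{\alpha+o(1)}$ for some $\alpha>0$ and the increase is gradual, meaning $\rho_{k+1}/\rho_k\le 1+k^{-1+o(1)}$. No feasibility, constraint qualification or uniqueness of projections is assumed. These conditions are sharp among schedules with $\limsup\rho_{k+1}/\rho_k>1$, and among gradual schedules other than $\rho_k=k^{o(1)}$. If both fail for such a schedule, the iterates oscillate forever on some problem in $\mathbb R^4$ with a polynomial objective and one penalized hyperplane. Multiplying $\rho$ by a constant whenever a stopping test with tolerance $\rho^{-1-\delta}$ is met can fail in the same way. A simple safeguard restores convergence.

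**KEYWORDS** Nonsmooth optimization; nonconvex optimization; penalty methods; variational analysis

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C26; 65K10; 49J52; 03C64

## 1. Introduction

A constraint is often made soft for computational reasons, while the modeller still wants it satisfied in the end. The usual practice is then to solve the model with a moderate penalty, raise the penalty, restart from the point just obtained, and repeat.

The sparse Wasserstein barycenters computed by van Ackooij and de Oliveira [1] are an example. Their bundle method is run with penalty $10$ and tolerance $10^{-2}$, then restarted with penalty $100$ and tolerance $10^{-4}$. Their theory applies to each run separately. It does not say whether the points settle down if the process is continued, or whether the answer depends on how the penalty is raised.

To state the question precisely, consider the problem

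$$\min_{x\in X\cap K_1\cap\dots\cap K_m} f(x),\tag{1}$$

where $X$ is convex, the sets $K_i$ are closed, and $f=f_1-f_2$ with $f_1$ convex and $f_2$ weakly convex. Given weights $\omega_i>0$ that sum to one, its penalized form is

$$\min_{x\in X}\varphi_\rho(x),\qquad \varphi_\rho:=f+\rho\Psi,\qquad \Psi(x):=\sum_{i=1}^m\frac{\omega_i}{2}\operatorname{dist}(x,K_i)^2.\tag{2}$$

A *schedule* is a nondecreasing sequence of positive numbers $\rho_k\to\infty$. At iteration $k$, one descent step is made on $\varphi_{\rho_k}$. The null steps of a bundle method are not counted in $k$. We ask which schedules force the whole sequence of iterates to converge.

Increasing penalties are part of the design of distance majorization and proximal distance algorithms [2–4]. In the nonconvex case, however, those works analyse a fixed $\rho$, for which the Kurdyka–Łojasiewicz (KL) framework [5] is available. For convex problems, slowly varying parameters are well studied, and the role of the condition $\sum 1/\rho_k=\infty$ is known [6,7]. For nonconvex sets and unbounded penalties, the guarantees we know of concern cluster points; see, for instance, [8–10].

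The closest results on whole sequences are recent. Xu, Li and Pong [11] treat a quadratic penalty method for weakly convex objectives and smooth equality constraints, with parameters that are suitable powers of $k$. They use the exact penalty function as a fixed weakly convex potential. This is unavailable for (1), because a distance function is not weakly convex near points with several projections. Tao proves convergence of variable-smoothing methods by a lifted KL argument [12], and builds nonconvergent examples by Whitney extension [13]. For the subgradient method with step sizes of order $1/k$, see [14].

Our answer is expressed through the growth exponents

$$\alpha_-:=\liminf_{k\to\infty}\frac{\log\rho_k}{\log k},\qquad \alpha_+:=\limsup_{k\to\infty}\frac{\log\rho_k}{\log k}.\tag{3}$$

We call a schedule *gradual* if $\rho_{k+1}/\rho_k\le 1+k^{-1+o(1)}$, and *abrupt* if $\limsup\rho_{k+1}/\rho_k>1$. Powers of $k$ are gradual. Schedules that multiply $\rho$ by a constant from time to time are abrupt. For semialgebraic data and compact $X$, we prove the following.

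- The iterates have finite length if $\alpha_-\ge1$, or if the schedule is gradual and $\alpha_-=\alpha_+>0$ (Theorem 2.5). This covers both algorithms of [1], with arbitrary choices of subgradients and projections. Problem (1) need not be feasible, and no constraint qualification is required.
- An abrupt schedule guarantees convergence on every problem **if and only if** $\alpha_-\ge1$. A gradual schedule with $\alpha_+>0$ does so **if and only if** $\alpha_-\ge\min\{1,\alpha_+\}$ (Corollary 3.5). Thus $k^{0.4}$ and $k^{0.6}$ both guarantee convergence, but some gradual schedules between them do not.
- If $\sum1/\rho_k=\infty$ in addition, a feasible limit is stationary for (1), provided that a constraint qualification holds or the sets are finite unions of polyhedra (Theorem 2.6).
- The restart pattern used in [1], continued indefinitely, can fail to converge (Theorem 3.4). It converges once $\rho_k$ is prevented from falling below a multiple of $k$ (Corollary 2.7).

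The convergence proof uses the *talweg*, a curve that meets each level set at a point of least slope [15,16], and the uniform bound on its length in a definable family [17]. Following the fastest-moving point along a definable arc, as we do in Lemma 2.3, is an idea from [18]. Our additions are a truncation of the talweg at a level matched to the schedule, and a delayed parameter that absorbs jumps of $\rho_k$.

Our notation follows [19]. The convex and Clarke subdifferentials are $\partial$ and $\partial^{\mathrm C}$. The possibly multivalued projection onto $K$ is $\mathrm P_K$, and $\mathrm N_K$ is the limiting normal cone.

Section 2 presents the algorithms and their convergence analysis. Section 3 constructs the nonconvergent examples, and Section 4 returns to sparse barycenters.

## 2. Continuation algorithms for optimization under distance-to-set penalties

The following conditions are in force in this section.

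**Assumption 2.1 (Problem data):**

(a) (*Retained constraints*) The set $X\subset\mathbb R^n$ is nonempty, compact and convex.

(b) (*Penalized constraints*) The sets $K_1,\dots,K_m$ are nonempty and closed.

(c) (*Objective*) The functions $f_1,f_2$ are real-valued, $f_1$ is convex, and $f_2+\frac\mu2\|\cdot\|^2$ is convex on an open convex set containing $X$, for some $\mu\ge0$.

(d) (*Tameness*) The sets $X$, $K_i$ and the functions $f_1$, $f_2$ are semialgebraic.

Let $L>0$ bound the norms of the subgradients of $f_1$ and $f_2$ on $X$. Both functions are then $L$-Lipschitz on $X$. We call a feasible point $\bar x$ *stationary* for (1) if

$$0\in\partial f_1(\bar x)-\partial^{\mathrm C}f_2(\bar x)+\mathrm N_X(\bar x)+\sum_{i=1}^m\mathrm N_{K_i}(\bar x).\tag{4}$$

It is convenient to put $\varepsilon=1/\rho$ and $F_\varepsilon:=\Psi+\varepsilon f=\varphi_\rho/\rho$. Given $x\in X$, $g\in\partial^{\mathrm C}f_2(x)$ and $p_i\in\mathrm P_{K_i}(x)$, the subproblem of [1] becomes

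$$\min_{y\in X}Q(y),\qquad Q(y):=\varepsilon\big[f_1(y)-f_2(x)-\langle g,y-x\rangle\big]+\sum_{i=1}^m\frac{\omega_i}2\|y-p_i\|^2.\tag{5}$$

Let $\tilde x$ be its solution, and define the *residual* $r:=\sqrt{2(Q(x)-Q(\tilde x))}$. We have $Q(x)=F_\varepsilon(x)$, and $\|\tilde x-x\|\le r$ because $Q$ is $1$-strongly convex. The criticality measure of [1] equals $\rho r^2/2$. We call any such tuple $(\varepsilon,x,g,p_1,\dots,p_m,\tilde x,r)$ a *state*.

At iteration $k$ an algorithm holds a state with $\varepsilon_k=1/\rho_k$, point $x^k$ and residual $r_k$. Put

$$s_k:=\max\{r_k,\|x^{k+1}-x^k\|\}.$$

Our analysis uses only the following property of the steps.

**Assumption 2.2 (Descent):** There are $\kappa\in(0,1]$ and a set $I$ of *idle* indices such that $x^{k+1}=x^k$ for $k\in I$, $\sum_{k\in I}s_k<\infty$, and

$$F_{\varepsilon_k}(x^{k+1})\le F_{\varepsilon_k}(x^k)-\kappa s_k^2\quad\text{for all large }k\notin I.\tag{6}$$

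*The basic step* sets $x^{k+1}=\tilde x^k$ and $v_k=\rho_kr_k^2/2$. It is the proximal distance step when $f_2=0$, and the difference-of-convex (DC) step when $\mu=0$. Weak convexity gives

$$F_\varepsilon(\tilde x)\le Q(\tilde x)+\varepsilon\mu r^2/2=F_\varepsilon(x)-(1-\varepsilon\mu)r^2/2,$$

so Assumption 2.2 holds with $\kappa=1/4$ and $I=\emptyset$. The line search of [1, Algorithm 1] uses a step size of at least $\min\{1,\rho_k/(2\mu_k)\}$. Its curvature estimate $\mu_k$ is bounded independently of the penalty, by [1, Lemma 2.1]. That algorithm therefore takes basic steps for all large $k$.

*The bundle step*, for $\mu=0$, replaces $f_1$ in (5) by a convex lower model. Let $Q^{\mathrm M}$ be the resulting function, $x^+$ its minimizer on $X$, and $v=\rho_k(F_{\varepsilon_k}(x^k)-Q^{\mathrm M}(x^+))$. Given $\kappa_0\in(0,1)$ and $\mathtt{Tol}_k>0$, there are three outcomes.

- If $f(x^+)+\rho_k\sum_i\frac{\omega_i}2\|x^+-p_i^k\|^2\le\varphi_{\rho_k}(x^k)-\kappa_0v$, set $x^{k+1}=x^+$ (serious step).
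- If this test fails and $v\le\mathtt{Tol}_k$, set $x^{k+1}=x^k$ (idle step).
- Otherwise, update the model as in [1, Assumption 3.2] and repeat with the same $k$ (null step).

By [1, Proposition 3.2], an infinite run of null steps would drive $v$ to zero, so the loop is finite. Let $v_k$ be the last value of $v$. Since $Q^{\mathrm M}\le Q$ and $Q^{\mathrm M}$ is $1$-strongly convex, both types of step satisfy

$$s_k^2\le 2v_k/\rho_k.\tag{7}$$

Hence bundle steps satisfy Assumption 2.2, with $\kappa=\kappa_0/2$, whenever $\sum_{k\in I}\sqrt{\mathtt{Tol}_k/\rho_k}<\infty$.

The schedule may be prescribed or generated during the run. Algorithm 1 is of the second kind. Without its safeguard, the choice $\rho_0=\tau=10$ and $\delta=1$ continues the restart pattern of [1].

---

**Algorithm 1** Safeguarded continuation under distance-to-set penalties

Choose $x^0\in X$, $\rho_0>0$, $\tau>1$, $\delta>0$ and $\Gamma>0$. For $k=0,1,\dots$:

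1. Set $\mathtt{Tol}_k=\rho_k^{-1-\delta}$.
2. Select any $g^k\in\partial^{\mathrm C}f_2(x^k)$ and any $p_i^k\in\mathrm P_{K_i}(x^k)$, $i=1,\dots,m$.
3. Obtain $x^{k+1}$ and $v_k$ by a basic step or, if $\mu=0$, by a bundle step.
4. If $v_k\le\mathtt{Tol}_k$ (stopping test) or $k+1\ge\Gamma\rho_k$ (safeguard), set $\rho_{k+1}=\tau\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$.

---

### 2.1. Convergence analysis

We need real powers of $\varepsilon$, so *definable* will mean definable in the structure $\mathbb R_{\mathrm{an}}^{\mathbb R}$. It contains the semialgebraic sets and all power functions, and it is o-minimal and polynomially bounded [20]. We use the following standard facts [21].

- **(D1)** Objects obtained from definable ones by first-order formulas are definable. This includes infima, limits and derivatives.
- **(D2)** A definable family of nonempty sets has a definable selection.
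- **(D3)** After finitely many points are removed from its domain, a definable function of one variable is $C^1$ and monotone on each of finitely many open intervals. In a definable family, the number of intervals is uniformly bounded and their endpoints can be chosen definably.
- **(D4)** A positive definable function $e$ on $[1,\infty)$ satisfies $e(\Lambda)>\Lambda^{-N}$ for some $N>0$ and all large $\Lambda$.

In particular, every bounded definable function $w$ on an interval $(0,e)$ satisfies

$$\lim_{\varepsilon\downarrow0}\varepsilon w'(\varepsilon)=0.\tag{8}$$

Indeed, the limit exists in $[-\infty,\infty]$ by (D3), and a nonzero limit would make $w$ unbounded.

We first show that the residual acts as a slope of $F_\varepsilon$, whichever subgradients and projections are selected. For a state, write $\zeta:=(g,p_1,\dots,p_m,r)$. The set of states with $\varepsilon\le1$ is definable and bounded.

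**Lemma 2.1:** *Two states with the same $x,g,p_1,\dots,p_m$, with parameters $\varepsilon,\varepsilon'$ and residuals $r,r'$, satisfy*

$$|r'-r|\le2L|\varepsilon'-\varepsilon|.\tag{9}$$

*Along a definable arc of states with $\varepsilon\le1$, parametrized by $t$, we have for all but finitely many $t$*

$$\Big|\frac{d}{dt}F_\varepsilon(x)-f(x)\dot\varepsilon\Big|\le r\big(\|\dot\zeta\|_1+2L|\dot\varepsilon|\big).\tag{10}$$

***Proof:*** Let $Q,Q'$ be the two functions (5). Their difference is Lipschitz on $X$ with constant $\ell=2L|\varepsilon'-\varepsilon|$. For $y\in X$, strong convexity of $Q$ gives

$$Q'(x)-Q'(y)\le\frac{r^2}2-\frac12\|y-\tilde x\|^2+\ell\big(\|y-\tilde x\|+r\big)\le\frac{(r+\ell)^2}2.$$

Thus $r'\le r+\ell$, and (9) follows by symmetry.

For (10), fix $t$ near which the state, $f_1(\tilde x)$ and $f_2(x)$ are $C^1$. Each of the following functions of $t'$ is minimized at $t'=t$:

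$$Q_t(\tilde x(t')),\qquad f_2(x(t'))-\langle g(t),x(t')\rangle+\frac\mu2\|x(t')-x(t)\|^2,\qquad\|x(t)-p_i(t')\|^2.$$

Here $Q_t$ is the function (5) of the state at $t$. Setting the derivatives to zero yields

$$\varepsilon\Big[\frac d{dt}f_1(\tilde x)-\langle g,\dot{\tilde x}\rangle\Big]+\sum_i\omega_i\langle\tilde x-p_i,\dot{\tilde x}\rangle=0,\qquad\frac d{dt}f_2(x)=\langle g,\dot x\rangle,\qquad\langle x-p_i,\dot p_i\rangle=0.$$

Differentiating $F_\varepsilon(x)=Q(\tilde x)+r^2/2$ and using these identities, we obtain

$$\frac d{dt}F_\varepsilon(x)=\dot\varepsilon\big[f(x)+f_1(\tilde x)-f_1(x)-\langle g,\tilde x-x\rangle\big]-\Big\langle\varepsilon\dot g+\sum_i\omega_i\dot p_i,\ \tilde x-x\Big\rangle+r\dot r.$$

Since $\|\tilde x-x\|\le r$, this gives (10). ■

Choose $B>0$ with $|F_\varepsilon|\le B$ on $X$ for all $\varepsilon\le1$. The next lemma rescales function values so that a decrease of order $s^2$ becomes one of order $s$, as long as $s$ is above a prescribed level.

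**Lemma 2.2:** *There is a bounded definable function $V(c,\varepsilon,\lambda)$ on $[-B,B]\times(0,1]\times(0,\infty)$ with the following properties.*

*(i) It is nondecreasing and $\lambda$-Lipschitz in $c$. For $\lambda'\ge\lambda$, the difference $V(c,\varepsilon,\lambda')-V(c,\varepsilon,\lambda)$ is nonnegative and nondecreasing in $c$.*

*(ii) Consider a state with $\varepsilon\le1$. Let $s\ge\max\{r,1/(4\lambda)\}$, $\kappa\in(0,1]$ and $x'\in X$ satisfy $F_\varepsilon(x')\le F_\varepsilon(x)-\kappa s^2$. Then*

$$V(F_\varepsilon(x'),\varepsilon,\lambda)\le V(F_\varepsilon(x),\varepsilon,\lambda)-\kappa s/4.$$

***Proof:*** For $-B\le c\le\max_XF_\varepsilon$, let $R(c,\varepsilon)$ be the minimum of $r+u$ over all states with parameter $\varepsilon$ and all $u\ge0$ such that

$$c=F_\varepsilon(x)-u^2.$$

The minimum is attained because the states with a given $\varepsilon$ form a compact set. Select a minimizer definably and put $\Theta(c,\varepsilon):=(\zeta,u)$. For $c>\max_XF_\varepsilon$, put $\Theta=0$.

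Fix $\varepsilon$ and differentiate the last display with respect to $c$. By (10), for all but finitely many $c\le\max_XF_\varepsilon$,

$$1\le r\|\partial_c\zeta\|_1+2u|\partial_cu|\le2R(c,\varepsilon)\,\|\partial_c\Theta(c,\varepsilon)\|_1.$$

Define

$$V(c,\varepsilon,\lambda):=\int_{-B}^c\min\big\{\|\partial_c\Theta(c',\varepsilon)\|_1,\ \lambda\big\}\,dc'.$$

Property (i) is immediate. The coordinates of $\Theta(\cdot,\varepsilon)$ are uniformly bounded and have a uniformly bounded number of monotonicity intervals, so $V$ is bounded.

By (D3), $[-B,B]$ splits into a bounded number of intervals, with endpoints definable in $(\varepsilon,\lambda)$, on each of which the integrand is either $\lambda$ or the derivative of a fixed signed sum of the coordinates of $\Theta$. The integral over each piece is a difference of one-sided limits of a definable function. Hence $V$ is definable.

In the situation of (ii), take $c\in[F_\varepsilon(x)-\kappa s^2,F_\varepsilon(x)]$. The given state, with $u=\sqrt{F_\varepsilon(x)-c}$, shows that $R(c,\varepsilon)\le2s$. The integrand is therefore at least $1/(4s)$ almost everywhere on this interval, whose length is $\kappa s^2$. ■

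We now estimate the effect of changing the penalty. Fix $\beta>0$ and, for $\Lambda\ge1$, put

$$W_\Lambda(x,\varepsilon):=V\big(F_\varepsilon(x),\varepsilon,\Lambda\varepsilon^{-\beta}\big),\qquad T(\Lambda):=\lim_{\varepsilon\downarrow0}V\big(B,\varepsilon,\Lambda\varepsilon^{-\beta}\big).$$

The limit exists by (D3), and $T$ is bounded.

**Lemma 2.3:** *There are $N>0$ and $\Lambda_0>1$ such that, for every $\Lambda\ge\Lambda_0$ and every state with $\varepsilon\le\Lambda^{-N}$,*

$$\limsup_{\eta\to\varepsilon}\frac{|W_\Lambda(x,\eta)-W_\Lambda(x,\varepsilon)|}{|\eta-\varepsilon|}\le\frac{1+\varepsilon^{-\beta}r}{\Lambda\varepsilon},\tag{11}$$

$$\big|V(B,\varepsilon,\Lambda\varepsilon^{-\beta})-T(\Lambda)\big|\le1/\Lambda.\tag{12}$$

***Proof:*** Fix $\Lambda$. We claim that (11) holds for all states with $\varepsilon$ small enough. If not, the definable set of parameters at which some state violates (11) contains an interval $(0,e)$. Select such a state definably for each $\varepsilon\in(0,e)$, and put $w(\varepsilon):=W_\Lambda(x(\varepsilon),\varepsilon)$. After decreasing $e$, we may assume that the selection and $w$ are $C^1$, and that (10) holds throughout with $t=\varepsilon$.

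The Lipschitz property of $V$ gives

$$|W_\Lambda(x(\varepsilon),\eta)-w(\varepsilon)|\le|w(\eta)-w(\varepsilon)|+\Lambda\eta^{-\beta}\big|F_\eta(x(\eta))-F_\eta(x(\varepsilon))\big|.$$

Moreover,

$$F_\eta(x(\eta))-F_\eta(x(\varepsilon))=F_\eta(x(\eta))-F_\varepsilon(x(\varepsilon))-(\eta-\varepsilon)f(x(\varepsilon)).$$

Divide by $|\eta-\varepsilon|$ and apply (10). The left-hand side of (11) is then at most

$$|w'(\varepsilon)|+\Lambda\varepsilon^{-\beta}r(\varepsilon)\big(\|\zeta'(\varepsilon)\|_1+2L\big).$$

By (8), this is $o(1/\varepsilon)\,(1+\varepsilon^{-\beta}r(\varepsilon))$ as $\varepsilon\downarrow0$. This contradicts the choice of the states and proves the claim.

Let $e(\Lambda)$ be the supremum of those $e\le1$ for which (11) and (12) hold for all states with $\varepsilon<e$. This function is definable, and we have shown that it is positive. The lemma follows from (D4). ■

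Letting $\Lambda$ grow as $\varepsilon$ decreases produces a single Lyapunov function.

**Proposition 2.4 (Lyapunov function):** *For every $\beta>0$ there are $\gamma>0$, $\bar\varepsilon\in(0,1)$ and a bounded function $\Phi$ on $X\times(0,\bar\varepsilon]$ such that the following hold for every state with $\varepsilon\le\bar\varepsilon$.*

*(i) Let $s\ge r$, $\kappa\in(0,1]$ and $x'\in X$ satisfy $F_\varepsilon(x')\le F_\varepsilon(x)-\kappa s^2$. Then $\Phi(x',\varepsilon)\le\Phi(x,\varepsilon)$. If also $s\ge\varepsilon^{\beta+\gamma}$, then $\Phi(x',\varepsilon)\le\Phi(x,\varepsilon)-\kappa s/4$.*

*(ii) For $\varepsilon\le\varepsilon'\le\bar\varepsilon$,*

$$\Phi(x,\varepsilon)\le\Phi(x,\varepsilon')+2\int_\varepsilon^{\varepsilon'}\big(r+2L(\eta-\varepsilon)\big)\eta^{\gamma-\beta-1}\,d\eta.\tag{13}$$

***Proof:*** Put $\gamma=1/N$, $\Lambda_j=2^j\Lambda_0$, $e_j=\Lambda_j^{-N}$ and $\bar\varepsilon=e_0$. For $\varepsilon\in(e_{j+1},e_j]$, define

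$$\Phi(x,\varepsilon):=W_{\Lambda_j}(x,\varepsilon)-T(\Lambda_j)+\frac4{\Lambda_j}+\frac2\gamma\varepsilon^\gamma.$$

This function is bounded. On $(e_{j+1},e_j]$ we have $1/\Lambda_j\le2\varepsilon^\gamma$. Thus $\lambda=\Lambda_j\varepsilon^{-\beta}$ satisfies $1/(4\lambda)\le\varepsilon^{\beta+\gamma}$, and (i) follows from Lemma 2.2.

For (ii), keep $x$, $g$ and the $p_i$ fixed, and let $r(\eta)$ be the residual at parameter $\eta\ge\varepsilon$. By (9), $r(\eta)\le r+2L(\eta-\varepsilon)$. By (11) and (D3), $W_{\Lambda_j}(x,\cdot)$ is continuous and piecewise $C^1$ on $[e_{j+1},e_j]$. At all but finitely many points of this interval,

$$-\partial_\eta\Phi(x,\eta)\le2\eta^{\gamma-1}\big(1+\eta^{-\beta}r(\eta)\big)-2\eta^{\gamma-1}=2r(\eta)\eta^{\gamma-\beta-1}.$$

At $\eta=e_{j+1}$, Lemma 2.2(i) and (12) give

$$W_{\Lambda_{j+1}}(x,\eta)-W_{\Lambda_j}(x,\eta)\le T(\Lambda_{j+1})-T(\Lambda_j)+2/\Lambda_j.$$

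Since $4/\Lambda_j-4/\Lambda_{j+1}=2/\Lambda_j$, the function $\Phi(x,\cdot)$ does not jump upwards when $\eta$ decreases through $e_{j+1}$. Integration proves (13). ■

We can now prove the main convergence result.

**Theorem 2.5 (Finite length):** *Let Assumptions 2.1 and 2.2 hold. Suppose that either*

*(a) $\alpha_-\ge1$, or*

*(b) the schedule is gradual and $\alpha_-=\alpha_+=\alpha\in(0,\infty)$.*

*Then $\sum_ks_k<\infty$. In particular, $\{x^k\}$ has finite length and converges.*

***Proof:*** Throughout, $k$ is large.

*Case (b).* Apply Proposition 2.4 with $\beta=1/\alpha$. Put $b_k=s_k$ for $k\in I$, and $b_k=\varepsilon_k^{\beta+\gamma}$ otherwise. Since $\varepsilon_k^{\beta+\gamma}=k^{-1-\alpha\gamma+o(1)}$, we have $\sum b_k<\infty$. Part (i) gives

$$\Phi(x^{k+1},\varepsilon_k)\le\Phi(x^k,\varepsilon_k)-\frac\kappa4(s_k-b_k).$$

Part (ii) gives

$$\Phi(x^k,\varepsilon_k)\le\Phi(x^k,\varepsilon_{k-1})+\theta_k\big(s_k+2L(\varepsilon_{k-1}-\varepsilon_k)\big),\qquad\theta_k:=2\varepsilon_{k-1}^\gamma\varepsilon_k^{-\beta}\log\frac{\varepsilon_{k-1}}{\varepsilon_k}.$$

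The schedule is gradual and $\varepsilon_k^{-\beta}=k^{1+o(1)}$, so $\theta_k\le k^{-\alpha\gamma+o(1)}$. Eventually $\theta_k\le\kappa/8$, and then

$$\frac\kappa8s_k\le\Phi(x^k,\varepsilon_{k-1})-\Phi(x^{k+1},\varepsilon_k)+b_k+L(\varepsilon_{k-1}-\varepsilon_k).$$

Summing over $k$ proves the claim, because $\Phi$ is bounded.

*Case (a).* Summing (6) and using $|F_{\varepsilon_{k+1}}-F_{\varepsilon_k}|\le(\varepsilon_k-\varepsilon_{k+1})\max_X|f|$ shows that $\sum s_k^2<\infty$. Hence $s_k\to0$.

Apply Proposition 2.4 with $\beta=1$. We evaluate $\Phi$ at a delayed parameter, which is lowered only when the step is short. With $D:=\max\{1,4L/\kappa\}$, put

$$\eta_k:=\min_{j\le k}\ \max\{\varepsilon_j,\ s_j/D\}.$$

This sequence is nonincreasing, tends to zero and satisfies $\eta_k\ge\varepsilon_k$. Its definition also gives

$$\eta_k>\varepsilon_k\ \Longrightarrow\ s_k\ge D\eta_k,\qquad\qquad\eta_k<\eta_{k-1}\ \Longrightarrow\ s_k\le D\eta_k.$$

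Replace $\varepsilon_k$ by $\eta_k$ in the $k$th state. By (9), the new residual satisfies $r_k'\le s_k+2L(\eta_k-\varepsilon_k)$. Define $b_k$ as before, now with $\beta=1$. It is summable because $\varepsilon_k\le k^{-1+o(1)}$. We claim that

$$\Phi(x^{k+1},\eta_k)\le\Phi(x^k,\eta_k)-\frac\kappa{16}(s_k-b_k).\tag{14}$$

This is trivial for $k\in I$, and it follows from Proposition 2.4(i) when $\eta_k=\varepsilon_k$. In the remaining case $s_k\ge D\eta_k$. Then $r_k'\le2s_k$ and, since $f$ is $2L$-Lipschitz on $X$,

$$F_{\eta_k}(x^{k+1})-F_{\eta_k}(x^k)\le-\kappa s_k^2+2L\eta_ks_k\le-\frac\kappa8(2s_k)^2.$$

Also $2s_k\ge\eta_k^{1+\gamma}$. Proposition 2.4(i), applied with $2s_k$ and $\kappa/8$, gives (14).

If $\eta_k<\eta_{k-1}$, then $r_k'+2L(\eta-\eta_k)\le(D+2L)\eta$ for all $\eta\ge\eta_k$. Hence (13) yields

$$\Phi(x^k,\eta_k)\le\Phi(x^k,\eta_{k-1})+\frac{2(D+2L)}\gamma\big(\eta_{k-1}^\gamma-\eta_k^\gamma\big).$$

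This also holds when $\eta_k=\eta_{k-1}$. Adding it to (14) and summing over $k$ completes the proof. ■

The theorem bounds the sum of the residuals as well as the length. This lets us identify the limit by the usual asymptotic stationarity argument, as in [8].

**Theorem 2.6 (The limit):** *Under the assumptions of Theorem 2.5, let $\bar x=\lim x^k$.*

*(i) There are $\bar p_i\in\mathrm P_{K_i}(\bar x)$ with $\bar x=\mathrm P_X(\sum_i\omega_i\bar p_i)$. Thus $\bar x$ is critical for the infeasibility measure $\Psi$ on $X$.*

*(ii) If $\sum1/\rho_k=\infty$, then $\liminf\rho_kr_k=0$.*

*(iii) Suppose that $\liminf\rho_kr_k=0$ and that $\bar x$ is feasible. Then $\bar x$ satisfies (4) in each of the following cases:*

- *the only $\nu_0\in\mathrm N_X(\bar x)$ and $\nu_i\in\mathrm N_{K_i}(\bar x)$ with $\nu_0+\dots+\nu_m=0$ are all zero;*
- *$X$ is a polyhedron and each $K_i$ is a finite union of polyhedra.*

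***Proof:*** Optimality in (5) provides $g_1^k\in\partial f_1(\tilde x^k)$ and $\nu_0^k\in\mathrm N_X(\tilde x^k)$ such that

$$g_1^k-g^k+\sum_{i=0}^m\nu_i^k=\rho_k(x^k-\tilde x^k),\qquad\nu_i^k:=\rho_k\omega_i(x^k-p_i^k)\quad(i\ge1).\tag{15}$$

We have $\tilde x^k\to\bar x$. Divide (15) by $\rho_k$ and pass to a subsequence with $p_i^k\to\bar p_i$. This gives $\sum_i\omega_i\bar p_i-\bar x\in\mathrm N_X(\bar x)$, which is (i). Item (ii) follows from $\sum r_k<\infty$.

For (iii), take a subsequence along which $\rho_kr_k\to0$ and both $g_1^k$ and $g^k$ converge. The right-hand side of (15) tends to zero. Feasibility gives $p_i^k\to\bar x$, and $\nu_i^k$ is a regular normal to $K_i$ at $p_i^k$.

In the first case the vectors $\nu_i^k$ are bounded, since otherwise normalizing them would contradict the qualification condition. Passing to the limit gives (4).

In the second case the regular normal cones of $X$ and of the $K_i$ take finitely many values, all polyhedral. Along a further subsequence, the cones at $\tilde x^k,p_1^k,\dots,p_m^k$ are therefore constant. Their sum is closed and is contained in $\mathrm N_X(\bar x)+\sum_i\mathrm N_{K_i}(\bar x)$. Again (4) follows. ■

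The condition $\sum1/\rho_k=\infty$ cannot be dropped for prescribed schedules. If $S=\sum1/\rho_k$ is finite, take $f_1(x)=-x$, $f_2=0$, $K_1=\mathbb R$ and $X=[0,S+1]$. Basic steps from $0$ converge to the nonstationary point $S$.

**Corollary 2.7 (Convergence of Algorithm 1):** *Under Assumption 2.1, the iterates of Algorithm 1 have finite length and $\liminf\rho_kr_k=0$. Their limit is described by Theorem 2.6(i) and (iii).*

***Proof:*** Suppose that $\rho_k\ge ck$ for some $k\ge1/(\tau-1)$ and $0<c\le1/\Gamma$. Either $\rho_k>(k+1)/\Gamma$, or the safeguard gives $\rho_{k+1}=\tau\rho_k$. In both cases $\rho_{k+1}\ge c(k+1)$. By induction, $\alpha_-\ge1$.

An idle step has $s_k\le\sqrt2\rho_k^{-1-\delta/2}$ by (7), and it is followed by multiplication of the penalty by $\tau$. So Assumption 2.2 holds and Theorem 2.5(a) applies.

Whenever the stopping test is met, $\rho_kr_k\le\sqrt2\rho_k^{-\delta/2}$. If this happens only finitely often, all later increases come from the safeguard. Then $\rho_k=O(k)$ and Theorem 2.6(ii) applies. ■

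**Remark 2.1:** If $X$ is only closed and convex, these results hold for every bounded run. The points $\tilde x^k$ are then bounded too, by strong convexity, and $X$ can be intersected with a large ball. For $X=\mathbb R^n$ and $m=1$, Theorem 2.6(i) gives feasibility and the qualification condition is automatic. Thus, for a real-valued convex semialgebraic objective and any nonempty closed semialgebraic set, every bounded run of the proximal distance algorithm with $\rho_k=(k+1)^\alpha$, $0<\alpha\le1$, converges to a stationary point of (1).

## 3. Schedules that make the iterates cycle

We now show that the restrictions in Theorem 2.5 and the safeguard in Algorithm 1 are needed.

**Assumption 3.1 (Schedule):** One of the following holds.

(A) The schedule is prescribed and $\alpha_-<\min\{1,\alpha_+\}$.

(B) The schedule is prescribed and abrupt, and $\alpha_-<1$.

(C) The schedule is generated by Algorithm 1, with basic steps and any given $\rho_0,\tau,\delta$, but without the safeguard.

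The example is a hysteresis loop. Its objective has two narrow valleys that slope in opposite directions, and their position moves as the penalty grows. When the penalty grows slowly, the iterates reach the bottom of the lower valley. When it grows quickly, the valleys move faster than the iterates can follow, and the iterates are left on the side of the upper valley. To return, they must travel a fixed distance along it.

We first choose integers $p\ge8$, $q\ge6$ and a number $\theta\in(0,1)$.

- In case (A), take $\theta=1/2$ and require $\alpha_-<\frac p{p+q+8}$ and $\frac p{p+q-1}<\alpha_+$. For this, take $p$ and $q$ large, with $p/(p+q)$ a fixed rational number strictly between $\alpha_-$ and $\min\{1,\alpha_+\}$.
- In case (B), take $q=6$ and $p$ so large that $\alpha_-<\frac p{p+q+8}$. Choose $\vartheta\in(0,1)$ with $\rho_{k-1}\le\vartheta\rho_k$ for infinitely many $k$.
- In case (C), take $q=6$, $p>20/\delta$ and $\vartheta=1/\tau$.

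In cases (B) and (C), define $\theta$ by $\theta^p=(1+\vartheta)/2$. In all cases, fix $h\in(0,1)$ with $(1-h)/\theta>1+3h$.

The valleys are those of the polynomial

$$H(t,\xi):=(1-t)A(\xi)+t\Big(1+\frac{\xi^2}{10}\Big),\qquad A(\xi):=\frac{\xi^4}4-\frac{5\xi^3}3+3\xi^2.$$

Its partial derivatives are

$$H_t=1+\frac{\xi^2}{10}-A(\xi),\qquad H_\xi=\xi\Big[(1-t)(\xi-2)(\xi-3)+\frac t5\Big].$$

Note that $A\ge A(3)=9/4$ on $[2,3]$. For $t\in[0,1]$, the formulas give three facts.

- **(H1)** If $\xi\notin[1,4]$, then $H_\xi$ has the sign of $\xi$ and $|H_\xi|\ge|\xi|/5$.
- **(H2)** If $H_\xi=0$, then either $\xi=0$ and $H_t=1$, or $\xi\in[2,3]$, $t<1$ and $H_t<0$.
- **(H3)** We have $H_\xi<0$ if $\xi<0$, and also if $\xi\in[2.2,2.8]$ and $t\le1/3$.

The variables are $x=(y_1,y_2,z,w)\in\mathbb R^4$. Put $y=(y_1,y_2)$, $Y=[0,1]\times[-1,1]$, $m=1$, and

$$X=\Big\{x:\ y\in Y,\ \ 0\le z\le1,\ \ \sqrt{\tfrac2{p+1}}\,z^{(p+1)/2}\le w\le1\Big\},\qquad K_1=\{x:\ w=0\}.$$

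Since $H$ has degree four in $\xi$, the functions

$$U(y,z):=z^4H\Big(y_1,\frac{y_2/z-1}h\Big),\qquad G(y,z):=z^qU(y,z)$$

are polynomials. The objective is $f=b(G-z)$, where $b>0$ is fixed below. We decompose it as

$$f_1=b\Big[\frac M2(\|y\|^2+z^2)-z\Big],\qquad f_2=b\Big[\frac M2(\|y\|^2+z^2)-G\Big],$$

with $M>0$ so large that $f_2$ is convex near $X$. Assumption 2.1 then holds with $\mu=0$.

We run basic steps. They are also bundle steps with the exact model $f_1$, all of them serious. Each lowers $\varphi_{\rho_k}$ by at least $v_k$. In case (C) the stopping test is therefore met after finitely many steps at each penalty value, so $\rho_k\to\infty$ and $\rho_{k-1}=\vartheta\rho_k$ infinitely often.

### 3.1. Nonconvergence analysis

Put $\sigma_k=b/\rho_k$ and $\chi_k=1/(1+M\sigma_k)$. In subproblem (5), the variable $w$ takes its smallest feasible value, so that $w^2/2=z^{p+1}/(p+1)$. The remaining variables separate:

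$$y^{k+1}=\mathrm P_Y\big(y^k-t_k\nabla_yU(y^k,z_k)\big),\qquad t_k:=\chi_k\sigma_kz_k^q,\tag{16}$$

$$z_{k+1}+\chi_kz_{k+1}^p=z_k+\chi_k\sigma_k\big(1-G_z(y^k,z_k)\big).\tag{17}$$

Equation (17) is valid whenever it has a solution in $[0,1]$. We compare $z_k$ with the positive sequence defined by

$$a_0=\sigma_0^{1/p},\qquad a_{k+1}+\chi_ka_{k+1}^p=a_k+\chi_k\sigma_k.\tag{18}$$

The starting point is any $x^0\in X$ with $|z_0-a_0|\le a_0^5$.

**Lemma 3.1:** *If $b$ is small enough, then $a_k\to0$ and, for all $k$,*

$$\tfrac12\le\chi_k\le1,\qquad\sigma_k^{1/p}\le a_{k+1}\le a_k\le2a_{k+1},\qquad|z_k-a_k|\le a_k^5.$$

*Moreover, the projection in (16) never alters the second coordinate.*

***Proof:*** For small $b$, both $\sigma_0$ and $a_0$ are as small as we wish. This gives the bounds on $\chi_k$. By (18), $a_{k+1}$ lies between $a_k$ and $\sigma_k^{1/p}$. Since $\sigma_k$ is nonincreasing, induction gives $\sigma_k^{1/p}\le a_{k+1}\le a_k$. Passing to the limit in (18) shows that $a_k\to0$. Writing $a=a_{k+1}$, we also have $a_k\le a(1+\chi_ka^{p-1})\le2a$.

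Assume that $|z_k-a_k|\le a_k^5$. Since $G_z=O(z^{q-1})$ on $X$ and $q\ge6$, we have $|G_z(y^k,z_k)|\le a^4$ when $b$ is small. The right-hand sides of (17) and (18) then differ by at most

$$a^5(1+\chi_ka^{p-1})^5+\chi_ka^{p+4}\le a^5(1+7\chi_ka^{p-1}).$$

On $[a-a^5,a+a^5]$, the map $z\mapsto z+\chi_kz^p$ has slope at least $1+7\chi_ka^{p-1}$, because $p\ge8$ and $a$ is small. So (17) has a solution in this interval, which completes the induction.

Finally, for small $b$ the gradient step in (16) has length at most $1/2$. When $|y_2^k|\ge1/2$, its second coordinate points towards zero by (H1). That coordinate therefore stays in $[-1,1]$. ■

We fix such a $b$. It depends only on $p,q,h,M$ and $\rho_0$, so the problem is fixed before the run, also in case (C). Below, $C$ denotes constants independent of $k$. Lemma 3.1 gives $z_k/a_k\to1$ and

$$\|y^{k+1}-y^k\|\le Ct_k\le Ca_k^{p+q}.\tag{19}$$

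Put $\xi_k=(y_2^k/z_k-1)/h$. Then $\nabla_yU(y^k,z_k)=(z_k^4H_t,\ z_k^3H_\xi/h)$, where the derivatives of $H$ are evaluated at $(y_1^k,\xi_k)$.

**Proposition 3.2 (Slow phases):** *Some subsequence of $(y_1^k,\xi_k)$ converges to $(0,0)$.*

***Proof:*** Put $\Delta_k=\|y^{k+1}-y^k\|$ and $d_k=\Delta_k/(t_kz_k^4)$. We first show that $\liminf d_k=0$.

In case (C), whenever the stopping test is met we have $\Delta_k\le\sqrt2\rho_k^{-1-\delta/2}$. On the other hand, $t_kz_k^4\ge\rho_k^{-1-10/p}/C$. Since $p>20/\delta$, $d_k$ tends to zero along these indices.

In cases (A) and (B), suppose that $\liminf d_k>0$. The projection inequality for (16), the Lipschitz continuity of $\nabla U$ and Lemma 3.1 give, for large $k$,

$$U(y^{k+1},a_k)-U(y^k,a_k)\le-\frac{\Delta_k^2}{t_k}+Ca_k^5\Delta_k+C\Delta_k^2\le-\frac12t_kz_k^8d_k^2\le-\frac1C\sigma_k^{(p+q+8)/p}.$$

The sequence $\sigma_k^{(p+q+8)/p}$ is nonincreasing. It exceeds $1/k$ infinitely often, because $\alpha_-<p/(p+q+8)$. Its sum is therefore infinite. However, $U$ is bounded on $X$, and monotonicity of $a_k$ gives

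$$\sum_k|U(y^{k+1},a_{k+1})-U(y^{k+1},a_k)|\le Ca_0.$$

This is a contradiction.

Now take a subsequence with $d_k\to0$. The second coordinate of (16) gives $|H_\xi(y_1^k,\xi_k)|\le hz_kd_k\to0$. By (H1), $\xi_k$ is bounded along it. Let $(\bar t,\bar\xi)$ be a cluster point of $(y_1^k,\xi_k)$ along this subsequence, so that $H_\xi(\bar t,\bar\xi)=0$.

If $(\bar t,\bar\xi)\ne(0,0)$, then by (H2) either $H_t>0$ and $\bar t>0$, or $H_t<0$ and $\bar t<1$. In both cases, for large $k$ and iterates near this point, the projection does not alter the first coordinate either. Hence $d_k\ge|H_t(y_1^k,\xi_k)|$, which contradicts $d_k\to0$. ■

**Proposition 3.3 (Fast phases):** *There is a sequence of pairs $k<l$, with $k\to\infty$, such that $a_l\le\theta a_k$ and $|y_2^l-y_2^k|=o(a_k)$.*

***Proof:*** By (19), it is enough to find pairs with $a_l\le\theta a_k$ and $(l-k)a_k^{p+q-1}\to0$.

In case (A), choose $\alpha'$ with $p/(p+q-1)<\alpha'<\min\{1,\alpha_+\}$. There are infinitely many $j$ with $\sigma_j\le j^{-\alpha'}$. For such $j$, summing (18) from $j$ to $2j-1$ gives $\frac j2a_{2j}^p\le1+j\sigma_j$. Hence $a_{2j}^p\le4j^{-\alpha'}$. Put $l=2j$, and let $k$ be the last index with $a_k\ge2a_l$. Then $k\to\infty$ with $j$, and $a_k\le2a_{k+1}<4a_l$. Consequently,

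$$(l-k)a_k^{p+q-1}\le Cj^{1-\alpha'(p+q-1)/p}\to0.$$

In cases (B) and (C), take $k$ with $\sigma_k\le\vartheta\sigma_{k-1}$. Then $\sigma_j\le\vartheta a_k^p$ for all $j\ge k$. Let $l$ be the first index with $a_l\le\theta a_k$. For $k\le j<l-1$,

$$a_j-a_{j+1}=\chi_j(a_{j+1}^p-\sigma_j)\ge\frac{1-\vartheta}4a_k^p.$$

Thus $l-k\le Ca_k^{1-p}$, and $(l-k)a_k^{p+q-1}\le Ca_k^q\to0$. ■

The two propositions combine as follows.

**Theorem 3.4 (Cycling):** *Under Assumption 3.1, there is a feasible problem in $\mathbb R^4$ satisfying Assumption 2.1, with a polynomial objective and one penalized hyperplane, on which basic steps do not converge. For a nonempty open set of starting points, the first coordinate satisfies*

$$\liminf_{k\to\infty}y_1^k=0,\qquad\limsup_{k\to\infty}y_1^k\ge1/3.$$

***Proof:*** The first assertion follows from Proposition 3.2. Suppose that $y_1^k\le1/3$ for all large $k$. For $c\in\{-1,\,2.3\}$, we claim that the inequality

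$$y_2^k\ge(1+ch)a_k\tag{20}$$

persists once it holds at a sufficiently large index.

If $y_2^k\ge(1+(c+0.4)h)a_k$, then $y_2^{k+1}\ge(1+ch)a_k$, because the step is $o(a_k)$ by (19). Otherwise, (20) and $z_k/a_k\to1$ give $\xi_k\in[c-0.1,c+0.5]$. Then $H_\xi<0$ by (H3), so $y_2^{k+1}\ge y_2^k$. Since $1+ch>0$ and $a_{k+1}\le a_k$, the claim follows in both cases.

By Proposition 3.2 and the claim, (20) holds with $c=-1$ for all large $k$. For late enough pairs in Proposition 3.3, the choice of $h$ now gives

$$y_2^l\ge(1-h-o(1))a_k\ge\frac{1-h-o(1)}\theta\,a_l\ge(1+2.3h)a_l.$$

So (20) holds with $c=2.3$ for all large indices, and $\liminf\xi_k\ge2.3$. This contradicts Proposition 3.2. ■

Call a prescribed schedule *safe* if, for every problem satisfying Assumption 2.1, every sequence satisfying Assumption 2.2 converges.

**Corollary 3.5 (Classification):** *An abrupt schedule is safe if and only if $\alpha_-\ge1$. A gradual schedule with $\alpha_+>0$ is safe if and only if $\alpha_-\ge\min\{1,\alpha_+\}$. Both statements remain true if only basic steps are considered.*

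***Proof:*** The inequality $\alpha_-\ge\min\{1,\alpha_+\}$ means that $\alpha_-\ge1$ or $\alpha_-=\alpha_+$. Sufficiency therefore follows from Theorem 2.5. Necessity follows from cases (B) and (A) of Theorem 3.4. ■

For instance, the schedule $\rho_k=k^{1/2+\frac1{10}\sin\log\log k}$, $k\ge3$, is increasing and gradual. It is not safe, although every fixed positive power of $k$ is.

## 4. Application to sparse Wasserstein barycenters

In the barycenter problem of [1, Section 4], $X$ is the probability simplex and $K=\{x:\|x\|_0\le\mathtt{nnz}\}$, with $1\le\mathtt{nnz}<n$. The objective is an average of discrete optimal transport costs. On $X$ it is the maximum of finitely many affine functions. We take this maximum as $f_1$ and put $f_2=0$, so Assumption 2.1 holds.

**Corollary 4.1:** *For this problem, from any starting point and with any tie-breaking in $\mathrm P_K$, Algorithm 1 converges to a probability vector $\bar x$ with at most $\mathtt{nnz}$ nonzero entries. There is a set $S$ of $\mathtt{nnz}$ indices such that $\bar x$ minimizes $f$ among the probability vectors supported in $S$. If $\|\bar x\|_0=\mathtt{nnz}$, then $\bar x$ is a local minimizer of $f$ on $X\cap K$.*

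***Proof:*** By Corollary 2.7 and Theorem 2.6(i), the iterates converge to a point $\bar x=\mathrm P_X(\bar p)$. Here $\bar p$ keeps $\mathtt{nnz}$ largest entries of $\bar x$ and sets the others to zero. Projecting $\bar p$ onto the simplex adds the same number $(1-\sum_j\bar p_j)/n\ge0$ to every entry. The kept entries are unchanged, so this number is zero. Thus $\bar x=\bar p\in K$.

The polyhedral case of Theorem 2.6(iii) gives $g_1+\nu_0+\nu_1=0$, with $g_1\in\partial f_1(\bar x)$, $\nu_0\in\mathrm N_X(\bar x)$ and $\nu_1\in\mathrm N_K(\bar x)$. Since $K$ is a finite union of coordinate subspaces, $\nu_1$ vanishes on some set $S$ of $\mathtt{nnz}$ indices containing the support of $\bar x$. For $x\in X$ supported in $S$,

$$f(x)-f(\bar x)\ge\langle g_1,x-\bar x\rangle=-\langle\nu_0,x-\bar x\rangle\ge0.$$

If $\|\bar x\|_0=\mathtt{nnz}$, every point of $K$ near $\bar x$ is supported in $S$. ■

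## 5. Concluding remarks

For semialgebraic problems, convergence under increasing distance-to-set penalties depends on how the penalty is raised. Growth that is at least linear in the number of steps may be arbitrarily irregular. For slower polynomial growth, convergence is guaranteed when the increase is gradual and has a single exponent. Repeated multiplicative jumps or an oscillating exponent then destroy the guarantee.

Corollary 3.5 does not cover gradual schedules with $\alpha_+=0$, such as $\rho_k=\log(k+2)$. Schedules that are neither gradual nor abrupt are only partly covered by our results. We have not obtained rates of convergence. Finally, the sets in the example of Section 3 meet tangentially, so more schedules may be safe for problems that satisfy a constraint qualification.

## References

[1] van Ackooij W, de Oliveira W. Algorithms for nonsmooth optimization models under distance-to-set penalties. Optimization. 2025. doi: 10.1080/02331934.2025.2567647

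[2] Chi EC, Zhou H, Lange K. Distance majorization and its applications. Math Program. 2014;146:409–436.

[3] Keys KL, Zhou H, Lange K. Proximal distance algorithms: theory and practice. J Mach Learn Res. 2019;20(66):1–38.

[4] Landeros A, Padilla OHM, Zhou H, et al. Extensions to the proximal distance method of constrained optimization. J Mach Learn Res. 2022;23(182):1–45.

[5] Attouch H, Bolte J, Svaiter BF. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math Program. 2013;137:91–129.

[6] Cabot A. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. SIAM J Optim. 2005;15(2):555–572.

[7] Attouch H, Czarnecki MO. Asymptotic behavior of coupled dynamical systems with multiscale aspects. J Differ Equ. 2010;248(6):1315–1344.

[8] Mehlitz P. Asymptotic stationarity and regularity for nonsmooth optimization problems. J Nonsmooth Anal Optim. 2020;1:6575.

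[9] Kanzow C, Lapucci M. Inexact penalty decomposition methods for optimization problems with geometric constraints. Comput Optim Appl. 2023;85:937–971.

[10] de Oliveira W, Royset JO. Composite optimization using local models and global approximations. arXiv:2602.11594; 2026.

[11] Xu J, Li G, Pong TK. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263; 2026.

[12] Tao M. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306; 2026.

[13] Tao M. Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859; 2026.

[14] Lai L, Song M. On the diameter of subgradient sequences in o-minimal structures. Preprint; 2025.

[15] Kurdyka K. On gradients of functions definable in o-minimal structures. Ann Inst Fourier. 1998;48(3):769–783.

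[16] Bolte J, Daniilidis A, Ley O, et al. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans Amer Math Soc. 2010;362(6):3319–3363.

[17] D'Acunto D, Kurdyka K. Bounding the length of gradient trajectories. Ann Polon Math. 2021;127:13–50.

[18] Daniilidis A, Drusvyatskiy D. Sweeping by a tame process. Ann Inst Fourier. 2017;67(5):2201–2223.

[19] Rockafellar RT, Wets RJB. Variational analysis. 3rd ed. Berlin: Springer; 2009.

[20] Miller C. Expansions of the real field with power functions. Ann Pure Appl Logic. 1994;68(1):79–94.

[21] van den Dries L, Miller C. Geometric categories and o-minimal structures. Duke Math J. 1996;84(2):497–540.
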